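# A Short Proof of Fixed-Time Convergence for the $L_{1-\beta 2}$ Neurodynamic Flow under Monotonicity and Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

This letter gives a short, self-contained proof of the fixed-time convergence theorem of Zhao, Liao, and He (2022), with their parameter ranges and their time budget, for exponents $a<1<b$. We assume the strong monotonicity and Lipschitz inequalities on which their proof rests, but only along the trajectory. Taking the proximal residual as the Lyapunov function reduces the Lyapunov estimate to one line. A variant requires the inequalities only at the pairs of points where the original proof invokes them. Some assumption of this kind is necessary: under the restricted isometry property alone, the global statement fails for every nonzero matrix with a nontrivial kernel.

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in R^n$ from noisy measurements $y\approx Ax$, where $A\in R^{m\times n}$ is usually assumed to have the restricted isometry property (RIP; Candès, 2008). A common model (Yin, Lou, He, & Xin, 2015; Lou & Yan, 2018) is

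$$\min_{x\in R^n}\ \lambda\left(\|x\|_1-\beta\|x\|_2\right)+g(x),\qquad g(x)=\tfrac12\|Ax-y\|_2^2,\tag{1.1}$$

with $\lambda>0$ and $\beta\in[0,1]$.

Neurodynamic approaches solve such problems by running a differential equation. Garg, Baranwal, Gupta, and Benosman (2023) rescaled the proximal flow to make its settling time bounded independently of the initial state. Garg and Baranwal (2020) applied this construction to the case $\beta=0$. Zhao, Liao, and He (2022) extended it to problem 1.1 under the name fixed-time stable neurodynamic flow (FTSNF). Their main result, theorem 2, states that FTSNF reaches a KKT point $x^*$ within an explicit time $T_{\max}$.

The shortest earlier arguments we know for proximal flows of this kind are those of Ozaslan and Jovanović (2024) and Tran (2026). They use a Lyapunov function comparable to $\|x-x^*\|_2^2$, bound its derivative along the unscaled flow, compare the residual with the distance from above and below, and apply the criterion of Polyakov (2012). These comparisons lose constants and do not return $T_{\max}$ (see remark 1).

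We differentiate the residual itself, so no comparison is needed. Using the norm of the vector field as a Lyapunov function is Krasovskii's classical device. Garg (2026, theorem 4) applies it to fixed-time scalings of continuously differentiable fields. The field here is not differentiable, but a contraction estimate along the trajectory is enough.

This letter contributes the following:

- We prove the theorem from the three inequalities that its original proof takes for granted (definition 2). Convergence holds for all $0<a<1<b$, within a time that is at most $T_{\max}$ on the original range $1-\mu<a<1$. The proof uses no closed form of the proximal operator, no limiting argument, and no external stability theorem.
- On that original range, we obtain the same budget when the inequalities hold only at the pairs of points used by Zhao et al. This covers sparse trajectories under RIP, with an explicit Lipschitz constant for the nonconvex term when $x^*\ne0$.
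- We show that the printed statement needs two qualifications. It is false if RIP is the only assumption on $A$. It is also false for $a>1$, a range that appears in the statement although the flow is defined for $a<1$.

Section 2 contains two scalar lemmas and the assumptions. Section 3 proves the theorem, and section 4 weakens its hypothesis. Section 5 gives the counterexamples, and section 6 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, and $\partial$ is the convex subdifferential. We put $N(z)=z/\|z\|$ for $z\neq0$ and $N(0)=0$. Our $\eta$, $l$, and $c$ are the constants $\eta_{2s}$, $\mathfrak l_{\|\cdot\|_2}$, and $\mathfrak c$ of Zhao et al. AM–GM is the inequality $X^\omega Y^{1-\omega}\le\omega X+(1-\omega)Y$ for $X,Y>0$ and $\omega\in[0,1]$.

## 2 System Stability

Fix $\alpha,\gamma>0$ and $0<a<1<b$. For $c\in(0,1)$, let

$$T^*=\frac1{1-c}\int_0^\infty\frac{dv}{\alpha v^a+\gamma v^b}<\infty.\tag{2.1}$$

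Integrals of this form are the least upper bounds on the settling times of scalar systems (Aldana-López et al., 2018).

**Lemma 1.** *Let $V:[0,\infty)\to[0,\infty)$ be locally absolutely continuous, and suppose that*

$$\dot V\le-(1-c)\left(\alpha V^a+\gamma V^b\right)$$

*at almost every $t$ with $V(t)>0$. Then $V(t)=0$ for all $t\ge T^*$.*

**Proof.** The zeros of $V$ are minima, so $\dot V=0$ at almost every zero. Hence $V$ is nonincreasing. If $V(t)>0$, separating variables on $[0,t]$ gives

$$(1-c)t\le\int_{V(t)}^{V(0)}\frac{dv}{\alpha v^a+\gamma v^b}<(1-c)T^*.\qquad\square$$

Put $u(p)=(1+c)^{p-1}-c(1-c)^{p-1}$ and $\mu=\log c\,/\log\frac{1-c}{1+c}$. Then $u(p)>0$ exactly when $p>1-\mu$. In this notation, the budget in equation 3.26 of Zhao et al. is

$$T_{\max}=\frac{2^{(1-a)/2}}{\alpha(1-a)\,u(a)}+\frac{2^{(1-b)/2}}{\gamma(b-1)\,u(b)}.\tag{2.2}$$

**Lemma 2.** *If $a>1-\mu$, then $T^*\le T_{\max}$.*

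**Proof.** Define $k>0$ by $1+c=(1-c)^c\,k^{1-c}$. Raising this identity to the power $p-1$ and applying AM–GM gives $u(p)\le(1-c)k^{p-1}$ for every real $p$. Split the integral 2.1 at $\sqrt2\,k$, keeping only $\alpha v^a$ below that point and only $\gamma v^b$ above it. Since $u(a),u(b)>0$,

$$T^*\le\frac{2^{(1-a)/2}}{\alpha(1-a)\,(1-c)k^{a-1}}+\frac{2^{(1-b)/2}}{\gamma(b-1)\,(1-c)k^{b-1}}\le T_{\max}.\qquad\square$$

From now on, fix $\eta\in(0,1)$ and $l\ge0$.

**Definition 1.** *The matrix $A$ has the RIP of order $2s$ with constant $\eta$ if*

$$(1-\eta)\|v\|^2\le\|Av\|^2\le(1+\eta)\|v\|^2\tag{2.3}$$

*for every $v$ with at most $2s$ nonzero entries.*

**Definition 2.** *Points $z_1,z_2$ form a regular pair if $d=z_1-z_2$ satisfies*

$$\|Ad\|^2\ge(1-\eta)\|d\|^2,\tag{2.4}$$

$$\|A^TAd\|\le(1+\eta)\|d\|,\tag{2.5}$$

$$\beta\|N(z_1)-N(z_2)\|\le\beta l\|d\|.\tag{2.6}$$

Inequalities 2.4 and 2.5 are the strong monotonicity and Lipschitz conditions on $\nabla g$ used by Zhao et al. Inequality 2.6 is their assumption that the gradient of the Euclidean norm has Lipschitz constant $l$. Their proof applies all three without restriction on the points.

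We state these conditions as hypotheses because they do not hold for all pairs in general. Inequality 2.4 fails for nonzero $d\in\ker A$, and 2.6 fails near the origin when $\beta>0$. The first two do hold for all pairs if 2.3 holds on all of $R^n$. The third holds if $\beta=0$. It also holds if $\|z_1\|,\|z_2\|\ge1/l$, because $N/l$ then acts as the projection onto the ball of radius $1/l$.

## 3 Neurodynamic Flows

For $\tau>0$, let $h(x)$ be any minimizer over $v$ of

$$\tau\lambda\left(\|v\|_1-\beta\|v\|\right)+\tfrac12\|v-x+\tau\nabla g(x)\|^2.$$

FTSNF is the system

$$\dot x=-\left(\alpha\|r\|^a+\gamma\|r\|^b\right)N(r),\qquad r=x-h(x).\tag{3.1}$$

A solution is a locally absolutely continuous curve on $[0,\infty)$ that satisfies equation 3.1 almost everywhere.

We need only one property of $z=h(x)$. Since $\|v\|\ge N(z)^Tv$, with equality at $v=z$, the point $z$ also minimizes the convex function obtained by replacing $\|v\|$ with $N(z)^Tv$. Therefore

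$$x-z-\tau\nabla g(x)\in\tau\lambda\left(\partial\|z\|_1-\beta N(z)\right).\tag{3.2}$$

A KKT point of problem 1.1 is a point $x^*$ for which 3.2 holds with $x=z=x^*$.

The conditions of Zhao et al. on $\lambda$ and $\tau$ are

$$\sigma:=1-\eta-\lambda\beta l>0,\qquad 0<\tau<\frac{2\sigma}{(1+\eta)^2}.\tag{3.3}$$

Their contraction constant, which we use from here on, is

$$c=\left(1+2\tau\sigma-\tau^2(1+\eta)^2\right)^{-1/2}\in(0,1).$$

**Theorem 1.** *Assume 3.3. If $(x_1,z_1)$ and $(x_2,z_2)$ satisfy 3.2 and $z_1,z_2$ form a regular pair, then $\|z_1-z_2\|\le c\|x_1-x_2\|$.*

**Proof.** Write $d=z_1-z_2$ and $x_1-x_2=d+w$. Subtract the two inclusions and take the inner product with $d$. Monotonicity of $\partial\|\cdot\|_1$ and regularity give

$$\begin{aligned}w^Td&\ge\tau\|Ad\|^2+\tau w^TA^TAd-\tau\lambda\beta l\|d\|^2\\&\ge\tau\sigma\|d\|^2-\tau(1+\eta)\|w\|\|d\|.\end{aligned}\tag{3.4}$$

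Expanding $\|d+w\|^2$ and completing the square, we get

$$\|d+w\|^2\ge c^{-2}\|d\|^2+\left(\|w\|-\tau(1+\eta)\|d\|\right)^2\ge c^{-2}\|d\|^2.\qquad\square$$

**Theorem 2.** *Assume 3.3, and let $\alpha,\gamma>0$ and $0<a<1<b$. Let $x^*$ be a KKT point and $x(t)$ a solution of equation 3.1 with any initial value. Suppose that any two points of $\{x^*\}\cup\{h(x(t)):t\ge0\}$ form a regular pair. Then*

$$x(t)=x^*\quad\text{for all }t\ge T^*.$$

*In particular, if $a>1-\mu$, then $x(t)=x^*$ for all $t\ge T_{\max}$.*

**Proof.** Let $z(t)=h(x(t))$. By theorem 1, $\|z(t)-z(t')\|\le c\|x(t)-x(t')\|$. Thus $z$ is locally absolutely continuous, with $\|\dot z\|\le c\|\dot x\|$ almost everywhere.

Take $V=\|r\|=\|x-z\|$. The velocity $\dot x$ points opposite to $r$, so at almost every time with $V>0$,

$$\dot V=N(r)^T(\dot x-\dot z)\le-\|\dot x\|+c\|\dot x\|=-(1-c)\left(\alpha V^a+\gamma V^b\right).$$

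By lemma 1, $x(t)=z(t)$ for $t\ge T^*$. At such times, theorem 1 gives $\|x(t)-x^*\|\le c\|x(t)-x^*\|$, so $x(t)=x^*$. The last assertion follows from lemma 2. $\square$

**Remark 1.** The completion of the square in theorem 1 is the one used by Garg and Baranwal (2020) and Zhao et al. We reach it directly from the inclusion 3.2, and for two arbitrary points. Two-point contraction estimates for weakly monotone operators appear in Tran, Hai, An, and Vuong (2024).

The route to $T_{\max}$ is different. Inequality 3.24 of Zhao et al. assigns the coefficient $\gamma u(b)$ to $\|x-x^*\|^{1+b}$. This does not follow from the contraction estimate, which allows $r=(1-c)(x-x^*)$. In that case the coefficient is $\gamma(1-c)^b<\gamma u(b)$. Tran (2026) uses the valid factor $(1-c)^b$, but the resulting Polyakov bound exceeds $T_{\max}$ for large $\alpha$. Theorem 2 shows that the printed budget is nevertheless correct under the stated hypotheses.

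## 4 Some Corollaries

Zhao et al. invoke 2.4 and 2.6 only for the pair $h(x),x^*$, and 2.5 only for the pair $x,h(x)$. These instances already give their conclusion, at the cost of one more use of AM–GM.

**Corollary 1.** *Assume 3.3 and $c\le a<1<b$. Let $x^*$ be a KKT point and $x(t)$ a solution of equation 3.1. Suppose that at every time the pair $h(x),x^*$ satisfies 2.4 and 2.6, and that*

$$|r^TA^TAd|\le(1+\eta)\|r\|\|d\|,\qquad d=h(x)-x^*.\tag{4.1}$$

*Then $x(t)=x^*$ for all $t\ge T^*$. Moreover, $1-\mu\ge c$, so the budget $T_{\max}$ holds for every $a\in(1-\mu,1)$.*

Inequality 4.1 follows from 2.5 for either of the two pairs just mentioned.

**Proof.** Take $(x_1,z_1)=(x,h(x))$ and $x_2=z_2=x^*$ in the proof of theorem 1. Then $w=r$, and 4.1 replaces 2.5 in inequality 3.4. With $e=x-x^*$, we obtain $\|e-r\|\le c\|e\|$.

Let $V=(1-c)\|e\|$. Where $V>0$, the triangle inequality gives $\theta:=\|r\|/V\ge1$. Squaring the contraction estimate gives $2e^Tr\ge(1-c^2)\|e\|^2+\|r\|^2$. Dividing by $2\|e\|\|r\|$ and applying AM–GM,

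$$N(e)^TN(r)\ge\frac{1+c}2\,\theta^{-1}+\frac{1-c}2\,\theta\ge\theta^{-c}.$$

Since $a,b\ge c$, it follows that

$$\dot V\le-(1-c)\left(\alpha\theta^{a-c}V^a+\gamma\theta^{b-c}V^b\right)\le-(1-c)\left(\alpha V^a+\gamma V^b\right),\tag{4.2}$$

and lemma 1 applies.

Finally, $\sigma\le1+\eta$ gives $c^{-2}\le2-(1-\tau(1+\eta))^2\le2$. Hence

$$\mu=\frac{\log(1/c)}{\log\frac{1+c}{1-c}}\le\frac{(1-c)/c}{2c}\le1-c,$$

and lemma 2 gives the budget $T_{\max}$. $\square$

In this form, the hypothesis on the nonconvex term can be verified once and for all.

**Corollary 2.** *Let $x^*$ be a KKT point. If $\beta>0$, suppose that $x^*\ne0$ and take $l=2/\|x^*\|$. Assume 3.3 and $c\le a<1<b$. The conclusions of corollary 1 hold in each of the following cases:*

1. *Inequality 2.3 holds on all of $R^n$, and $x(t)$ is any solution.*
2. *$A$ has the RIP of order $2s$ with constant $\eta$, and $x^*$, $x(t)$, and $h(x(t))$ are $s$-sparse for all $t$.*

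**Proof.** In both cases 2.3 applies to $d$ and $r$. This gives 2.4, and it gives 4.1 by the Cauchy–Schwarz inequality. For every $z$,

$$\|x^*\|\left(N(z)-N(x^*)\right)=(z-x^*)+\left(\|x^*\|-\|z\|\right)N(z).$$

The right side has norm at most $2\|z-x^*\|$. This standard estimate gives 2.6. $\square$

**Remark 2.** The results above concern any solution that exists. For $\beta>0$, the right side $F$ of equation 3.1 can be discontinuous, and existence is then understood for the inclusion

$$\dot x\in\bigcap_{\varepsilon>0}\overline{\mathrm{conv}}\,\{F(v):\|v-x\|<\varepsilon\}.$$

Since $F$ is locally bounded, this set-valued map is upper semicontinuous with nonempty, compact, convex values. Such an inclusion has a local solution from every initial point, and bounded solutions extend to all $t\ge0$ (Filippov, 1988, section 7).

In case 1 of corollary 2, inequality 4.2 says that $N(e)^TF(x)\le-(\alpha V^a+\gamma V^b)$ at every $x\ne x^*$. This inequality is preserved under limits and convex combinations. Hence solutions of the inclusion exist from every initial point, and all of them reach $x^*$ by time $T^*$.

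## 5 Counterexamples

The next result shows why the hypotheses of theorem 2 and its corollaries cannot be replaced by RIP alone.

**Proposition 1.** *Let $A\ne0$ have a nontrivial kernel. For any $\lambda,\tau>0$ and $\beta\in[0,1]$, there is a constant $S$ such that every solution of equation 3.1 starting in $\ker A$ satisfies $\|\dot x\|\le S$ almost everywhere. The time needed to reach any given point $x^*$ is therefore at least $\|x(0)-x^*\|/S$, which is unbounded over $\ker A$.*

**Proof.** Put $M=\lambda(\sqrt n+1)$. By 3.2, $\|r-\tau\nabla g(x)\|\le\tau M$. Thus $\nabla g(x)^Tr\ge0$ whenever $\|\nabla g(x)\|\ge M$, and at almost every such time $\frac{d}{dt}g(x(t))\le0$.

Let $\nu$ be the smallest positive eigenvalue of $A^TA$. Diagonalizing $A^TA$ gives $\|\nabla g\|^2\ge2\nu(g-\min g)$. So $g(x(t))$ cannot increase while it exceeds $K=g(0)+M^2/(2\nu)$.

If $x(0)\in\ker A$, then $g(x(0))=g(0)$, and hence $g(x(t))\le K$ for all $t$. It follows that $\|r\|\le\tau(\|A\|\sqrt{2K}+M)$. By equation 3.1, this bounds the speed independently of $x(0)$. $\square$

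For a concrete instance, take $\beta=0$ and $n>2s$. Let the rows of $A$ be an orthonormal basis of the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)^T$. Then $\|Av\|^2=\|v\|^2-(\mathbf 1^Tv)^2/n$, so $A$ has the RIP of order $2s$ with $\eta=2s/n$. Condition 3.3 holds for small $\tau$, and problem 1.1 has a minimizer. Solutions starting in $\ker A$ exist for all time, because the field is continuous and their speed is bounded. By proposition 1, they admit no common time budget.

The range $a>1$ fails even for $A=I$ and $\beta=0$, where every pair is regular. Under 3.3, theorem 1 gives $\|r\|\le2\|x-x^*\|$. If $a,b>1$, then $\|\dot x\|\le C\|x-x^*\|$ near $x^*$ for some constant $C$. The distance to $x^*$ therefore decays at most exponentially, and a solution starting elsewhere never reaches $x^*$.

## 6 Conclusion

Under the monotonicity and Lipschitz inequalities of definition 2, the proximal point $h(x)$ moves at most $c$ times as fast as $x$, while $x$ moves straight toward it. The gap between them closes in a fixed time, and one use of AM–GM recovers the budget of Zhao et al. When $m<n$, no budget is valid for all initial states. In that setting our results are conditional on the trajectory, and we have not characterized the initial states for which the conditions hold.

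## References

Aldana-López, R., Gómez-Gutiérrez, D., Jiménez-Rodríguez, E., Sánchez-Torres, J. D., & Defoort, M. (2018). *Enhancing the settling time estimation of a class of fixed-time stable systems.* arXiv:1809.07012.

Candès, E. J. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, *346*(9–10), 589–592.

Filippov, A. F. (1988). *Differential equations with discontinuous righthand sides.* Dordrecht: Kluwer.

Garg, K. (2026). *Equivalence of finite- and fixed-time stability to asymptotic stability.* arXiv:2603.22802.

Garg, K., & Baranwal, M. (2020). CAPPA: Continuous-time accelerated proximal point algorithm for sparse recovery. *IEEE Signal Processing Letters*, *27*, 1760–1764.

Garg, K., Baranwal, M., Gupta, R., & Benosman, M. (2023). Fixed-time stable proximal dynamical system for solving MVIPs. *IEEE Transactions on Automatic Control*, *68*(8), 5029–5036.

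Lou, Y., & Yan, M. (2018). Fast $L_1$-$L_2$ minimization via a proximal operator. *Journal of Scientific Computing*, *74*(2), 767–785.

Ozaslan, I. K., & Jovanović, M. R. (2024). *From exponential to finite/fixed-time stability: Applications to optimization.* arXiv:2409.11713.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control*, *57*(8), 2106–2110.

Tran, N. V. (2026). *A novel neural network with predefined-time stability for solving generalized monotone inclusion problems with applications.* arXiv:2601.20338.

Tran, N. V., Hai, L. T. T., An, T. V., & Vuong, P. T. (2024). A fixed-time stable forward-backward dynamical system for solving generalized monotone inclusions. *Journal of Applied Mathematics and Computing*, *70*, 5857–5885.

Yin, P., Lou, Y., He, Q., & Xin, J. (2015). Minimization of $\ell_{1-2}$ for compressed sensing. *SIAM Journal on Scientific Computing*, *37*(1), A536–A563.

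Zhao, Y., Liao, X., & He, X. (2022). Fixed-time stable neurodynamic flow to sparse signal recovery via nonconvex $L_{1-\beta2}$-norm. *Neural Computation*, *34*(8), 1727–1755.
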